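\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\vol}{\operatorname{vol}_g}

\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bfseries A short proof of the semiconvexity of weak Kantorovich potentials in Lorentzian optimal transport}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Metsch proved that weak Kantorovich potentials for the Lorentzian cost $-d^p$, $0<p<1$, are locally semiconvex on an open set of full measure, and that the associated couplings are concentrated on chronologically related pairs. We give a short proof of this theorem. The open set is defined by one explicit inequality, and it has full measure because monotone functions of one variable are differentiable almost everywhere. The proof also removes the assumption that the two measures have disjoint supports.
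\end{abstract}

\tableofcontents

\section{Introduction}

In Brenier's theorem \cite{Brenier}, the optimal map for the quadratic cost on $\R^n$ is found by differentiating a Kantorovich potential. The potential is convex, so its derivative exists almost everywhere. On Riemannian manifolds, the same role is played by Lipschitz continuity, as in McCann \cite{McCann1}, or by local semiconvexity, as in Figalli and Gigli \cite{FG}. In each case the potential is a supremum of functions built from the cost, and it inherits their regularity.

For the Lorentzian transport problem of Eckstein and Miller \cite{EM}, this reasoning meets an obstacle: the cost has infinite slope at the light cone and is infinite outside it. McCann \cite{McCann2} obtained semiconvex potentials under a separation condition that keeps the transport away from the light cone. Without such a condition, potentials can be discontinuous in the interior of their domain \cite[Example 3.2]{Metsch}. Metsch \cite[Theorem 1.3]{Metsch} showed that, under general assumptions on the measures, they are still locally semiconvex on an open set of full measure. The purpose of this note is to give an elementary proof of his theorem, with one assumption fewer.

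\subsection{Setting and results}

Let $(M,g)$ be a smooth globally hyperbolic spacetime of dimension $n+1$, with Lorentzian distance $d$ and volume measure $\vol$. Write $J^+$ and $I^+$ for the causal and the chronological relation. For a fixed $p\in(0,1)$, the cost is
\[
c(x,y):=\begin{cases}-d^p(x,y),&(x,y)\in J^+,\\ +\infty,&\text{otherwise.}\end{cases}
\]
Given Borel probability measures $\mu,\nu$ on $M$, let $\Gamma_\leq(\mu,\nu)$ be the set of their couplings $\pi$ with $\pi(J^+)=1$. Such a coupling is \emph{optimal} if it minimizes $\int c\,d\pi$. The next two notions are those of \cite{Metsch}; $c$-convexity and the $c$-subdifferential $\partial_c\varphi$ are recalled in Definition \ref{def:cconvex}.

\begin{definition}[$\pi$-solutions]
A \emph{$\pi$-solution}, or weak Kantorovich potential, for $\pi\in\Gamma_\leq(\mu,\nu)$ is a function $\varphi:M\to\overline\R$ that is $c$-convex relative to $(M,\supp(\nu))$ and satisfies $\pi(\partial_c\varphi)=1$.
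\end{definition}

\begin{definition}[Causal compactness]
A set $A\subseteq M$ is \emph{causally compact} if $A\cap J^+(K)$ and $A\cap J^-(K)$ are compact for every compact $K\subseteq M$.
\end{definition}

\begin{theorem}[Semiconvexity of $\pi$-solutions]\label{thm:main}
Let $\mu,\nu$ be Borel probability measures on $M$ such that
\begin{enumerate}[(a)]
\item $\supp(\nu)$ is causally compact,
\item $\mu\ll\vol$.
\end{enumerate}
If $\varphi$ is a $\pi$-solution for some $\pi\in\Gamma_\leq(\mu,\nu)$, then $\pi(I^+)=1$, and $\varphi$ is locally semiconvex on an open set of full $\mu$-measure. The conclusion $\pi(I^+)=1$ holds without (a).
\end{theorem}

This is \cite[Theorem 1.3]{Metsch} without its hypothesis $\supp(\mu)\cap\supp(\nu)=\emptyset$. As there, the existence of a $\pi$-solution is an assumption; for sufficient conditions, see Kell and Suhr \cite[Theorem 2.8]{KS}. The usual consequence for transport maps now also covers overlapping supports.

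\begin{corollary}[The transport map]\label{cor:map}
In the situation of Theorem \ref{thm:main}, $\varphi$ is differentiable $\mu$-a.e., and $\pi=(\operatorname{id},T)_\#\mu$ with
\begin{equation}\label{eq:map}
T(x)=\exp_x\Big(|w(x)|_g^{\frac{2-p}{p-1}}\,w(x)\Big),\qquad w:=\tfrac1p\nabla\varphi .
\end{equation}
In particular, if (a) and (b) hold and every optimal coupling $\pi$ has a $\pi$-solution, then there is at most one optimal coupling.
\end{corollary}

\subsection{Relation to earlier work}

Semiconvexity of potentials underlies the Jacobian computations by which McCann \cite{McCann2} characterized timelike Ricci curvature bounds; see also Mondino and Suhr \cite{MS}. Formula \eqref{eq:map} goes back to \cite{McCann2}.

Kell and Suhr \cite[Theorem 2.12]{KS} proved, for $p=1$ and disjoint supports, that the existence of a dual solution rules out transport along lightlike geodesics, and they noted that their argument adapts to $p<1$. The principle that lightlike transport makes a potential vary too quickly is taken from their work. Metsch \cite{Metsch} developed their argument to obtain semiconvexity, having treated a different Lorentzian cost in \cite{Metsch0}. His proof selects a Lebesgue point of the exceptional set and builds a long chain of points in a spacelike direction adapted to almost null maximizing geodesics. The distances along the chain are then estimated with parallel frames and the exponential map. We know of no other proof of his theorem.

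Several ingredients below are known. The causal monotonicity of $c$-convex functions appears in the proof of \cite[Lemma 3.1]{Metsch}. Beran et al.\ \cite[Section 5]{Octet} use the reverse triangle inequality, much as in our Lemma \ref{lem:first}, to bound the backward slope of a potential from below at chronological pairs of its subdifferential. Almost everywhere differentiability is known for monotone functions of several variables \cite{CC} and on spacetimes \cite{Minguzzi}, although we need only Lebesgue's theorem in one variable. The last step, which writes the potential as a supremum of uniformly semiconvex functions, is classical and is the same as in \cite[Corollary 4.2]{Metsch}. What is new here is the set $\Omega$ defined in \eqref{eq:Omega} and the proof of Theorem \ref{thm:structure}, which replace the chain construction and the subsequent passage to an open set.

\subsection{Method and difficulties}

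A $c$-convex function has the form $\varphi(x)=\sup_y(\psi(y)-c(x,y))$, and $-c$ is locally semiconvex on $I^+$. The difficulty is to show that, locally uniformly in $x$ and away from a closed null set, points $y$ with small $d(x,y)$ do not contribute to the supremum.

The idea is to move $x$ in a timelike direction. Suppose the supremum at $x$ is attained at a point $y$ with $d(x,y)=0$. If $x$ is moved into the past by proper time $r$, its distance to $y$ becomes at least $r$, so $\varphi$ increases by at least $r^p$. But $\varphi$ is monotone along timelike curves, so at almost every point of such a curve it changes only by $O(r)$. Since $p<1$, these two rates are incompatible.

To obtain uniformity, we compare the values of $\varphi$ at a point $a$ in the past of $x$ and a point $b$ in its future. The inequality $\varphi(a)-\varphi(b)<d^p(a,x)$ is an open condition on $x$, whether or not $\varphi$ is continuous, and it gives the required estimate in one line.

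\subsection{Plan of the paper}

Section \ref{sec:prelim} collects the background. Section \ref{sec:examples} contains two examples on overlapping supports, which are not needed for the proofs. Theorem \ref{thm:main} is proved in Section \ref{sec:regularity}, and Corollary \ref{cor:map} in Section \ref{sec:map}.

\section{Preliminaries and notation}\label{sec:prelim}

The metric has signature $(-,+,\dots,+)$, and $|v|_g:=\sqrt{|g(v,v)|}$. We write $x\leq y$ for $(x,y)\in J^+$, which includes $x=y$. For $x\leq y$, the distance $d(x,y)$ is the supremum of the lengths of future-directed causal curves from $x$ to $y$; otherwise $d(x,y)=0$. We set $\sup\emptyset:=-\infty$.

\subsection{Properties of the Lorentzian distance function}

We use the following textbook facts \cite[Chapter 14]{ONeill}. The relation $I^+$ is open and equals $\{d>0\}$. The function $d$ is finite and continuous on $M\times M$, and it satisfies the reverse triangle inequality
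\[
d(a,y)\geq d(a,x)+d(x,y)\qquad\text{for }a\leq x\leq y.
\]

A real function $u$ on an open subset of a manifold is \emph{locally semiconvex} if every point has a coordinate ball on which $u+C|\cdot|^2$ is convex for some constant $C$. This does not depend on the choice of smooth coordinates. As in \cite{Metsch}, we quote the regularity of $d$ away from the light cone.

\begin{theorem}[Semiconvexity of the distance function]\label{thm:distance}
The functions $d$ and $d^p$ are locally semiconvex on the open set $I^+\subseteq M\times M$.
\end{theorem}

\begin{proof}
For $d$, see \cite[Proposition 3.4 and Theorem 3.6]{McCann2}. The claim for $d^p$ follows because $t\mapsto t^p$ is smooth and increasing on $(0,\infty)$, and composition with such a function preserves local semiconvexity \cite[Section 2.1]{CS}.
\end{proof}

\subsection{$c$-convex functions}

\begin{definition}[$c$-convexity]\label{def:cconvex}
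Let $A\subseteq M$. A function $\varphi:M\to\overline\R$ is \emph{$c$-convex relative to $(M,A)$} if, for some $\psi:A\to\overline\R$ and all $x\in M$,
\begin{equation}\label{eq:rep}
\varphi(x)=\sup_{y\in A}\big(\psi(y)-c(x,y)\big)=\sup_{y\in A\cap J^+(x)}\big(\psi(y)+d^p(x,y)\big).
\end{equation}
Terms with $c(x,y)=+\infty$ count as $-\infty$ in the first supremum. We set $\dom(\varphi):=\{x\in M\mid\varphi(x)\in\R\}$. The \emph{$c$-transform} and the \emph{$c$-subdifferential} of $\varphi$ are
\begin{align*}
\varphi^c(y)&:=\inf_{x\in J^-(y)}\big(\varphi(x)-d^p(x,y)\big),\qquad y\in A,\\
\partial_c\varphi&:=\{(x,y)\in\dom(\varphi)\times A\mid \varphi^c(y)\in\R,\ \varphi^c(y)-\varphi(x)=c(x,y)\}.
\end{align*}
\end{definition}

For $y\in A$ and $x\leq y$ we have $\psi(y)\leq\varphi^c(y)\leq\varphi(x)-d^p(x,y)$. Hence \eqref{eq:rep} remains true with $\varphi^c$ in place of $\psi$.

\begin{lemma}[Moving into the past]\label{lem:first}
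Let $\varphi$ and $\psi$ satisfy \eqref{eq:rep}, and let $a\leq x$. Then
\begin{align}
\varphi(x)&\leq\varphi(a),\label{eq:mono}\\
\psi(y)&\leq\varphi(a)-d^p(a,x)\qquad\text{for all }y\in A\cap J^+(x).\label{eq:past}
\end{align}
\end{lemma}

\begin{proof}
If $y\in A\cap J^+(x)$, then $y\in J^+(a)$, so
\[
\varphi(a)\geq\psi(y)+d^p(a,y)\geq\psi(y)+\big(d(a,x)+d(x,y)\big)^p.
\]
Dropping $d(a,x)$ and taking the supremum over $y$ gives \eqref{eq:mono}. Dropping $d(x,y)$ gives \eqref{eq:past}.
\end{proof}

\section{Overlapping supports -- Examples}\label{sec:examples}

The first example shows that $\pi$-solutions do occur when the supports overlap. The second shows that the removal of the disjointness hypothesis depends on $p<1$.

\begin{example}
In Minkowski space, let $\mu$ be normalized Lebesgue measure on a closed Euclidean ball $B$. Let $\nu$ be its translate by $\tau e_0$, where $\tau\geq0$ and $e_0$ is the unit vector in the time direction $x^0$. Let $\pi$ be the coupling induced by this translation, and put $A:=B+\tau e_0$.
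\begin{enumerate}[(a)]
\item Let $\tau>0$ and $\lambda:=p\tau^{p-1}$. By concavity, for $x\leq y$,
\[
d^p(x,y)\leq(y^0-x^0)^p\leq\lambda(y^0-x^0)+(1-p)\tau^p,
\]
with equality if $y=x+\tau e_0$. Define $\varphi$ by \eqref{eq:rep} with $\psi(y):=-\lambda y^0-(1-p)\tau^p$. Then $\varphi(x)=-\lambda x^0$ on $B$ and $\varphi^c=\psi$ on $A$, so $\varphi$ is a $\pi$-solution. The supports overlap when $\tau$ is small.

\item For this item only, let $p=1$ and $\tau=0$. The same computation with $\psi(y):=-y^0$ produces a $\pi$-solution. However, $\pi$ is concentrated on the diagonal, so $\pi(I^+)=0$.
\end{enumerate}
\end{example}

\section{Regularity of $c$-convex functions}\label{sec:regularity}

Throughout this section, $A\subseteq M$ is an arbitrary set, $\varphi$ is $c$-convex relative to $(M,A)$, and $\psi:=\varphi^c$. Let $\Omega$ be the set of all $x\in M$ for which there exist $a,b\in\dom(\varphi)$ with
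\begin{equation}\label{eq:Omega}
x\in I^+(a)\cap I^-(b)\qquad\text{and}\qquad\varphi(a)-\varphi(b)<d^p(a,x).
\end{equation}
For fixed $a$ and $b$ these conditions are open in $x$, so $\Omega$ is open. By \eqref{eq:mono}, $\Omega\subseteq\dom(\varphi)$.

\begin{theorem}[Structure of the $c$-subdifferential]\label{thm:structure}
The set $\Omega$ has the following properties.
\begin{enumerate}[(i)]
\item Every $x_0\in\Omega$ has a neighbourhood $U\subseteq\Omega$ and a constant $\delta>0$ such that, for all $x\in U$,
\[
\sup\{\psi(y)-c(x,y)\mid y\in A,\ d(x,y)\leq\delta\}\leq\varphi(x)-\delta^p.
\]
\item The closed set $\overline{\dom(\varphi)}\setminus\Omega$ is $\vol$-negligible.
\end{enumerate}
\end{theorem}

The proof is given in Subsection \ref{sec:proof}. Semiconvexity follows from (i) in the classical way.

\begin{corollary}[Regularity of $c$-convex functions]\label{cor:regularity}
If $A$ is causally compact, then $\varphi$ is locally semiconvex on $\Omega$.
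\end{corollary}

\begin{proof}
Fix $x_0\in\Omega$, take $U$ and $\delta$ from Theorem \ref{thm:structure}(i), and pick $a\in I^-(x_0)$. The sets
\[
K_0:=A\cap J^+(a)\qquad\text{and}\qquad K:=\{y\in K_0\mid d(x_0,y)\geq\delta/2\}
\]
are compact. Since $d$ is continuous, $x_0$ has a neighbourhood $V\subseteq U\cap I^+(a)$ such that $|d(x,y)-d(x_0,y)|<\delta/2$ for all $(x,y)\in V\times K_0$. Then $V\times K\subseteq I^+$. Moreover, if $x\in V$, then every $y\in A$ with $d(x,y)>\delta$ lies in $K_0$, and hence in $K$. Theorem \ref{thm:structure}(i) therefore gives
\[
\varphi(x)=\sup_{y\in K}\big(\psi(y)+d^p(x,y)\big)\qquad\text{for all }x\in V.
\]
Fix a chart around $x_0$, and cover $\{x_0\}\times K$ by finitely many products of coordinate balls on which $d^p$ is semiconvex (Theorem \ref{thm:distance}). This yields one ball $B\subseteq V$ around $x_0$ and one constant $C$ such that $d^p(\cdot,y)+C|\cdot|^2$ is convex on $B$ for every $y\in K$. Thus the real-valued function $\varphi+C|\cdot|^2$ is a supremum of convex functions on $B$, and so it is convex.
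\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $A:=\supp(\nu)$. Since $\pi$ is concentrated on $\partial_c\varphi\subseteq\dom(\varphi)\times M$, the measure $\mu$ is concentrated on $\overline{\dom(\varphi)}$. By (b) and Theorem \ref{thm:structure}(ii), $\mu(\Omega)=1$.

If $(x,y)\in\partial_c\varphi$ and $x\in\Omega$, then $\psi(y)-c(x,y)=\varphi(x)$, so $d(x,y)>0$ by Theorem \ref{thm:structure}(i). Hence $\pi(I^+)=1$. Finally, under (a), Corollary \ref{cor:regularity} shows that $\varphi$ is locally semiconvex on $\Omega$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}\label{sec:proof}

\begin{proof}[Proof of (i)]
Let $a,b$ be as in \eqref{eq:Omega} for the point $x_0$. For small $\delta>0$, the open set
\[
U:=\{x\in I^+(a)\cap I^-(b)\mid\varphi(a)-\varphi(b)+2\delta^p<d^p(a,x)\}\subseteq\Omega
\]
contains $x_0$. Let $x\in U$ and $y\in A$ with $d(x,y)\leq\delta$. We may assume $y\in J^+(x)$, since otherwise $\psi(y)-c(x,y)=-\infty$. Using \eqref{eq:past}, the definition of $U$, and \eqref{eq:mono}, in this order, we get
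\[
\psi(y)-c(x,y)\leq\varphi(a)-d^p(a,x)+\delta^p<\varphi(b)-\delta^p\leq\varphi(x)-\delta^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Cover $M$ by countably many coordinate boxes, with coordinates $(t,z)\in\R\times\R^n$, in which $\partial_t$ is future-directed and $g(\partial_t,\partial_t)\leq-1$. Each coordinate line $\gamma(t):=(t,z)$ is timelike and satisfies $d(\gamma(s),\gamma(t))\geq t-s$ for $s<t$. The set $\overline{\dom(\varphi)}\setminus\Omega$ is closed, hence measurable. By Fubini's theorem, it is enough to fix such a line and show that $\gamma(t)\in\Omega$ for almost every $t$ in
\[
S:=\gamma^{-1}\big(\overline{\dom(\varphi)}\big).
\]
We may assume that $S$ has more than one point. The interval $I:=(\inf S,\sup S)$ contains all but at most two points of $S$.

For $t\in I$, each of the open sets $I^-(\gamma(t))$ and $I^+(\gamma(t))$ meets $\gamma(S)$, and therefore meets $\dom(\varphi)$. By \eqref{eq:mono}, the function $f:=\varphi\circ\gamma$ is thus finite and non-increasing on $I$. By Lebesgue's theorem, it has a finite derivative at almost every $t\in I$. At such a point $f(t-r)-f(t+r)=O(r)$ as $r\downarrow0$. Since $p<1$, for small $r>0$ we obtain
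\[
f(t-r)-f(t+r)<r^p\leq d^p\big(\gamma(t-r),\gamma(t)\big).
\]
This is \eqref{eq:Omega} with $a=\gamma(t-r)$, $x=\gamma(t)$ and $b=\gamma(t+r)$. Hence $\gamma(t)\in\Omega$.
\end{proof}

\section{Proof of Corollary \ref{cor:map}}\label{sec:map}

The argument is the standard one; compare \cite{McCann2} and \cite[Section 5]{Metsch}.

\begin{proof}[Proof of Corollary \ref{cor:map}]
Locally semiconvex functions are differentiable almost everywhere. By Theorem \ref{thm:main} and (b), $\pi$-almost every pair $(x,y)$ therefore lies in $\partial_c\varphi\cap I^+$ and has $\varphi$ differentiable at $x$. Fix such a pair. By global hyperbolicity there is a maximizing geodesic $s\mapsto\exp_x(sv)$, $s\in[0,1]$, from $x$ to $y$, with $|v|_g=d(x,y)>0$.

Fix $s>0$ so small that the segment from $x$ to $z:=\exp_x(sv)$ lies in a convex normal neighbourhood. For $x'$ near $x$, let $L(x')$ be the length of the timelike geodesic from $x'$ to $z$ in that neighbourhood. Then $L$ is smooth, $L(x)=s|v|_g$, and $\nabla L(x)=v/|v|_g$ by the Gauss lemma. Concatenating geodesics at $z$ gives
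\[
\varphi(x')\geq\varphi^c(y)+d^p(x',y)\geq\varphi^c(y)+\big(L(x')+(1-s)|v|_g\big)^p,
\]
with equality at $x'=x$. Hence $\nabla\varphi(x)=p|v|_g^{p-2}v$. Solving for $v$ shows that $y=\exp_x(v)=T(x)$. So $\pi$ is concentrated on the graph of the Borel map $T$, that is, $\pi=(\operatorname{id},T)_\#\mu$.

For the last assertion, let $\pi_1$ and $\pi_2$ be optimal. Their average is optimal as well, so all three couplings are induced by maps. This forces $\pi_1=\pi_2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Octet}
T.~Beran, M.~Braun, M.~Calisti, N.~Gigli, R.~J.~McCann, A.~Ohanyan, F.~Rott and C.~S\"amann,
\emph{A nonlinear d'Alembert comparison theorem and causal differential calculus on metric measure spacetimes}, arXiv:2408.15968.

\bibitem{Brenier}
Y.~Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991), 375--417.

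\bibitem{CS}
P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem{CC}
Y.~Chabrillac and J.-P.~Crouzeix, \emph{Continuity and differentiability properties of monotone real functions of several real variables}, Math. Programming Stud. 30 (1987), 1--16.

\bibitem{EM}
M.~Eckstein and T.~Miller, \emph{Causality for nonlocal phenomena}, Ann. Henri Poincar\'e 18 (2017), 3049--3096.

\bibitem{FG}
A.~Figalli and N.~Gigli, \emph{Local semiconvexity of Kantorovich potentials on non-compact manifolds}, ESAIM Control Optim. Calc. Var. 17 (2011), 648--653.

\bibitem{KS}
M.~Kell and S.~Suhr, \emph{On the existence of dual solutions for Lorentzian cost functions}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 37 (2020), 343--372; arXiv:1808.04393.

\bibitem{McCann1}
R.~J.~McCann, \emph{Polar factorization of maps on Riemannian manifolds}, Geom. Funct. Anal. 11 (2001), 589--608.

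\bibitem{McCann2}
R.~J.~McCann, \emph{Displacement convexity of Boltzmann's entropy characterizes the strong energy condition from general relativity}, Camb. J. Math. 8 (2020), 609--681; arXiv:1808.01536.

\bibitem{Metsch0}
A.~Metsch, \emph{Optimal transport and regularity of weak Kantorovich potentials on a globally hyperbolic spacetime}, arXiv:2412.01012.

\bibitem{Metsch}
A.~Metsch, \emph{Semiconvexity of (weak) Kantorovich potentials in the Lorentzian optimal transport problem}, arXiv:2511.05227.

\bibitem{Minguzzi}
E.~Minguzzi, \emph{Lorentzian causality theory}, Living Rev. Relativ. 22 (2019), article 3.

\bibitem{MS}
A.~Mondino and S.~Suhr, \emph{An optimal transport formulation of the Einstein equations of general relativity}, J. Eur. Math. Soc. 25 (2023), 933--994.

\bibitem{ONeill}
B.~O'Neill, \emph{Semi-Riemannian Geometry with Applications to Relativity}, Academic Press, 1983.

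\end{thebibliography}

\end{document}
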